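# Attainable Error Exponents for Data Acquisition in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner follows one trajectory of an unknown discounted Markov decision process (MDP) for $T$ steps and must then name the optimal policy. We determine how fast its probability of false selection can decay. For models with finitely many reward values and positive outcome probabilities, a family of error exponents is attainable if and only if it can be guaranteed in a deterministic game in which the learner sees the dynamics of each stage before choosing an allocation. The one-stage game gives the answer within a factor of two, and this factor is sharp. A single algorithm, which combines risk-sensitive planning with projected gradient steps, turns any strategy in the game into a finite-budget guarantee.

We then compare learning with the oracle rate of Hu, Hu and Zhou (2026), the rate of the best behavior policy chosen with knowledge of the model. Let $N=S(A-1)+1$, where $S$ and $A$ count states and actions. A polynomial-time algorithm attains a fraction $1/(2N)$ of the oracle rate on every MDP with rewards in $[0,1]$ and a unique optimal policy, regardless of mixing time, discount factor and gaps. No algorithm can guarantee a fraction above $1/N$. We also obtain an explicit gap-dependent exponent.

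## 1. Introduction

When reinforcement learning is used to design a commercial or medical experiment, the number of interactions is usually fixed in advance. The experiment succeeds if it ends with the right policy. A natural measure of efficiency is therefore the exponential rate at which the probability of false selection (PFS) falls as the budget grows.

Hu, Hu and Zhou (2026) propose this measure for discounted MDPs. They assign a large deviations rate to each fixed behavior policy and maximize it to obtain an oracle rate $R^*(M)$. Their optimality criteria evaluate such a rate function at the sampling rule to which an algorithm converges. They leave open the design of exactly optimal and robustly optimal algorithms.

The PFS of an adaptive algorithm, however, is governed by rare runs on which its sampling rule has not converged. The following example shows the difference.

**Example 1 (A State That Does Not Appear).** A treatment protocol must prescribe an action for a relapse state. One of $m$ interventions leads to that state, with a small probability $p$ per attempt. An oracle repeats this intervention and fails to see a relapse with probability about $e^{-pT}$. A learner who has seen no relapse must divide its attempts among all $m$ interventions, so it can fail with probability about $e^{-pT/m}$. On a typical run it finds the right intervention early, and its limiting allocation shows no trace of this loss.

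We study the exponent of the actual PFS of adaptive algorithms. This raises three difficulties. First, the exponents at different models compete, so the object to characterize is a function on the model class. Second, the learner cannot choose the state at which it samples, and unusual transitions can make its intended allocation infeasible. Third, the transitions can be unusual in different ways at different times, so a shortfall in one period may be impossible to repair later.

### 1.1. Main Contributions

**1.1.1. Attainable Efficiency.** We characterize the attainable exponent functions by a multistage game (Theorems 1 and 3). For every benchmark, including the worst case over an arbitrary class of models, the one-stage game determines the best attainable fraction within a sharp factor of two. These results assume a finite reward set and positive outcome probabilities, with no uniform lower bound on those probabilities.

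**1.1.2. Algorithm.** Our algorithm implements any strategy of the game along a single trajectory (Theorem 2). For $T$ interactions it loses only $O(T^{2/3}\log T)$ in the logarithm of the PFS. It needs no resets, no forced exploration and no continuity of the allocation rule.

**1.1.3. The Price of Exact Optimality.** The factor that a learner must lose against $R^*$ lies between $N$ and $2N$ (Theorem 4). The upper bound holds for arbitrary bounded rewards, needs no ergodicity, and is attained in polynomial time. A loss of order $SA$ persists when all gaps equal $1/2$ and all rewards are Bernoulli with mean $1/4$ or $3/4$.

**1.1.4. A Gap-Dependent Guarantee.** A second polynomial-time rule has an exponent bounded below in terms of a flow-constrained convex program (Theorem 5).

### 1.2. Literature Review

**1.2.1. Reinforcement Learning.** Al Marjani, Garivier and Proutiere (2021) study policy identification along one trajectory at fixed confidence. There the relevant allocations are those feasible under the true model. With a fixed budget, we need those feasible under the misleading model. Recent work treats episodic identification (Kone and Jamieson 2026) and single-trajectory sample complexity under average reward (Lee, Ryu and Aggarwal 2026, Wang 2026). Our formulation and oracle benchmark come from Hu, Hu and Zhou (2026). We know of no earlier characterization of adaptive fixed-budget exponents under navigation constraints.

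**1.2.2. Ranking and Selection.** For a single state, Glynn and Juneja (2004) derive the static oracle rate. Audibert, Bubeck and Munos (2010) and Carpentier and Locatelli (2016) give matching gap-dependent bounds. Degenne (2023) and Goldberger (2026) show that the oracle rate is not uniformly attainable, with losses at least logarithmic in the number of arms. Degenne also obtains a linear loss for a Bernoulli threshold problem, and the rewards in our Theorem 4(b) use the same idea. Li and Wan (2026) show that converging to the oracle allocation can force a zero exponent.

Two papers are closest to ours. Komiyama, Tsuchiya and Honda (2022) introduce one-stage and multistage games for bandits and attain the multistage limit by delayed tracking. Komiyama, Jang and Honda (2025) show that the one-stage game is accurate within a factor of two. The form of our characterization is theirs. Their algorithms rely on being able to sample any arm at any time, so that an allocation computed from past data can be carried out afterwards. This fails in an MDP, and our main contribution is a mechanism that works without it.

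**1.2.3. Adaptive Experiment Design.** Nitinawarat, Atia and Veeravalli (2013) bound fixed-sample exponents when experiments can be chosen freely. Vijayan (2025) connects that problem to differential games and to the approachability theory of Blackwell (1956). Our algorithm borrows three ideas from this theory: steering toward the response to a fictitious opponent (Bernstein and Shimkin 2015), choosing the steering direction by online learning (Zinkevich 2003, Abernethy, Bartlett and Hazan 2011), and holding a stationary policy over blocks (Shimkin and Shwartz 1993). Our fictitious opponent is the tilted kernel of a risk-sensitive control problem (Howard and Matheson 1972). This choice yields a likelihood inequality that holds on every sample path.

Section 2 defines the problem and the game. Section 3 gives the algorithm and the characterization. Section 4 treats general MDPs with tractable rules, and Section 5 concludes. Proofs are in the Electronic Companion.

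## 2. Data Acquisition along a Single Trajectory

### 2.1. Infinite-Horizon Discounted MDPs

Fix a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\ge2$ actions, and a discount factor $\gamma\in[0,1)$. Write $\mathcal Z=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$.

An MDP $M$ assigns to each pair $z=(s,a)$ a law $M_z$ for the *outcome* $o=(o^+,r)$, which consists of the next state and a reward in $[0,1]$. The two components may be dependent. Let $V_M^*$ and $Q_M^*$ be the optimal value functions, and let $\Delta_z(M)=V_M^*(s)-Q_M^*(z)$ be the gap of $z=(s,a)$. The true model is always assumed to have a unique optimal deterministic stationary policy $\pi_M^*$.

The stationary allocations of $M$ form the polytope
$$
W(M)=\Big\{w\in\mathbb R_+^{\mathcal Z}:\ \sum_z w_z=1,\quad \sum_a w_{sa}=\sum_z w_zM_z(o^+=s)\ \text{ for all }s\Big\}.
$$

An algorithm is told the budget $T$ and starts at a fixed state. It takes $T$ actions along one trajectory, adaptively and possibly at random. It then returns a deterministic stationary policy $\hat\pi_T$.

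### 2.2. Efficiency Measure and Oracle Rate

The *exponent* of an algorithm at $M$ is
$$
E(M)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_M(\hat\pi_T\ne\pi_M^*).
$$
To define the oracle rate, let
$$
J_{M,z}(p,y)=\sup_{u\in\mathbb R^{\mathcal S},\,\lambda\in\mathbb R}\Big\{\langle u,p\rangle+\lambda y-\log\mathbb E_{M_z}e^{u(o^+)+\lambda r}\Big\}.
$$
For a randomized stationary behavior policy $\pi$, put
$$
R(M,\pi)=\inf_{(P,y,\eta)}\sum_z\eta_zJ_{M,z}(P_z,y_z),\qquad R^*(M)=\sup_\pi R(M,\pi),\tag{1}
$$
with $0\cdot\infty=0$. The infimum runs over kernels $P$ and mean rewards $y\in[0,1]^{\mathcal Z}$ under which $\pi_M^*$ is not the unique optimal policy, and over stationary state-action distributions $\eta$ of $\pi$ under $P$.

When rewards and next states are independent, $J$ is the sum of a transition divergence and a reward Cramér transform. Then (1) is the rate of Hu, Hu and Zhou (2026), with ties counted as errors.

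### 2.3. Designs and Notions of Optimality

Until Section 4, rewards lie in a known finite set $\mathcal Y\supseteq\{0,1\}$. Let $\mathcal O=\mathcal S\times\mathcal Y$ and $n=SA|\mathcal O|$. Let $\mathcal X$ be the set of models with $M_z(o)>0$ for all $z$ and $o$, and let $\mathcal X^\circ\subset\mathcal X$ contain those with a unique optimal policy. For $M,x\in\mathcal X$, define
$$
I_M(w,x)=\sum_z w_z\,\mathrm{KL}(x_z\|M_z),\qquad \bar I_M(x)=\max_{w\in W(x)}I_M(w,x).
$$

In our game, nature announces a model at each stage. The learner replies with an allocation that is feasible for that model.

**Definition 1 (Design).** A *$B$-stage design* $\sigma$ assigns to each sequence $(x_1,\dots,x_B)\in\mathcal X^B$ allocations $w_b\in W(x_b)$ and a deterministic stationary policy $j(x_1,\dots,x_B)$. The allocation $w_b$ may depend only on $x_1,\dots,x_b$. The *rate* of $\sigma$ at $M\in\mathcal X^\circ$ is
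$$
\Gamma_\sigma(M)=\inf\Big\{\frac1B\sum_{b=1}^B I_M(w_b,x_b):\ j(x_1,\dots,x_B)\ne\pi_M^*\Big\}.
$$

A one-stage design is just an allocation rule $w(x)$ together with a selection rule $j(x)$.

**Definition 2 (Attainability).** A benchmark $\Phi:\mathcal X^\circ\to[0,\infty)$ is *attainable* if one algorithm satisfies $E(M)\ge\Phi(M)$ for all $M\in\mathcal X^\circ$. Let $\rho(\Phi)$ be the supremum of those $c$ for which $c\Phi$ is attainable. Let $\rho_B(\Phi)$ be the supremum of those $c$ for which some $B$-stage design satisfies $\Gamma_\sigma\ge c\Phi$.

The choice $\Phi=R^*$ expresses exact optimality in terms of the actual PFS. If $\Phi$ is the indicator of a class of models, then $\rho(\Phi)$ is the minimax exponent on that class, which expresses robust optimality.

**Theorem 1.** *For every algorithm and every $B\ge1$, there is a $B$-stage design $\sigma$ such that $E(M)\le\Gamma_\sigma(M)$ for all $M\in\mathcal X^\circ$.*

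The game seems generous, since the learner sees the dynamics of a stage before acting in it. The next section shows that this advantage vanishes as the number of stages grows.

## 3. Algorithm with Optimal Error Exponents

### 3.1. The Discrepancy Tracking Algorithm

The algorithm maintains a weight $\theta(z,o)\in[0,K]$ for each pair and outcome. For $h\in\mathbb R^{\mathcal S}$, define
$$
q_{\theta,h}(z)=-\log\sum_{o\in\mathcal O}e^{-\theta(z,o)-h(o^+)},\qquad (\mathcal T_\theta h)(s)=\max_a q_{\theta,h}(s,a).
$$
Thus $\mathcal T_\theta$ is the Bellman operator of a risk-averse controller who collects the weights as rewards. For $T\ge n$, set $L=\lceil (T/n)^{1/3}\rceil$ and $B=\lfloor T/L\rfloor$.

**Algorithm 1 (Discrepancy Tracking).**

*Input:* a budget $T\ge n$, a number $K>0$, and a $B$-stage design $\sigma$.

*Initialize:* $\theta_1\equiv K/2$ and $\alpha=K\sqrt{n/(8B)}$.

For $b=1,\dots,B$:

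1. **Plan.** Starting from $h=0$, apply $h\leftarrow(1-1/L)\mathcal T_{\theta_b}h$ a total of $\lceil L\log L\rceil$ times. Call the result $h_b$, put $q_b=q_{\theta_b,h_b}$, and define the *working model* $x_b\in\mathcal X$ by
$$
x_{b,z}(o)=\exp\{q_b(z)-\theta_b(z,o)-h_b(o^+)\}.\tag{2}
$$
2. **Act.** For $L$ steps, play an action that maximizes $q_b(s,\cdot)$ at the current state $s$. Let $\hat m_b(z,o)$ be the fraction of these steps with pair $z$ and outcome $o$.
3. **Update.** Let $w_b$ be the reply of $\sigma$ to $x_1,\dots,x_b$, and put $m_b(z,o)=w_{b,z}\,x_{b,z}(o)$. Obtain $\theta_{b+1}$ by clipping each coordinate of $\theta_b+\alpha(m_b-\hat m_b)$ to $[0,K]$.

*Output:* $\hat\pi_T=j(x_1,\dots,x_B)$.

Suppose that a transition is planned more often than it is observed. Its weight then rises. This makes the controller seek the transition, and it also makes the working model regard the transition as less likely. So either the data catch up with the plan, or the plan adjusts to what the environment supplies. The allocation $w_b$ is never executed directly.

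### 3.2. Optimality Analysis

**Theorem 2.** *Let $M\in\mathcal X^\circ$ satisfy $M_z(o)\ge e^{-K}$ for all $z,o$. For every $B$-stage design $\sigma$ and every initial state, Algorithm 1 satisfies*
$$
\mathbb P_M(\hat\pi_T\ne\pi_M^*)\le\exp\Big\{-(T-L)\,\Gamma_\sigma(M)+4K(nT^2)^{1/3}\Big\}.
$$

With $K=\log T$, every model in $\mathcal X^\circ$ meets the condition for large $T$.

A one-stage design $(w,j)$ can be *repeated* for $B$ stages: use $w_b=w(x_b)$ and return a most frequent policy among $j(x_1),\dots,j(x_B)$.

**Lemma 1.** *The repeated version of a one-stage design $\sigma$ has rate at least $\Gamma_\sigma/2$.*

**Theorem 3.** *Let $\Phi$ be any benchmark.*

*(a) $\Phi$ is attainable if and only if, for every $B$, some $B$-stage design satisfies $\Gamma_\sigma\ge\Phi$. Consequently $\rho(\Phi)=\inf_B\rho_B(\Phi)$. When this value is finite, Algorithm 1 with suitable designs attains $\rho(\Phi)\Phi$.*

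*(b) We have $\tfrac12\rho_1(\Phi)\le\rho(\Phi)\le\rho_1(\Phi)$.*

*(c) The constant $\tfrac12$ cannot be increased, even for $S=3$, $A=2$, binary rewards and benchmarks supported on two models.*

Part (a) gives a robustly optimal algorithm, with the exact constant, for every class of models in $\mathcal X^\circ$. It does not assert that the best designs are easy to compute. Part (b) reduces the search, at a factor of two, to choosing one allocation and one policy for each model.

**Remark 1.** The proofs of Theorems 1, 2 and 3(a) do not use the meaning of the final answer. They apply to any finite answer set and any specification of the acceptable answers at each model, including $\epsilon$-optimal deterministic policies. Lemma 1 requires a unique correct answer.

## 4. Extensions to General MDPs with Tractable Designs

We now allow zero transition probabilities and arbitrary reward laws on $[0,1]$. Given $T$, round each reward down to a multiple of $1/\lceil\log T\rceil$ and take this grid as $\mathcal Y$. Set $K=\log(T|\mathcal O|)$, and run Algorithm 1 with a repeated one-stage design. We call this the *rounded algorithm*.

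In both designs below, $j(x)$ is an optimal policy of $x$. Each block then costs $O(nL\log(2L))$ real operations, counting exponentials and logarithms as single operations, and $O(SA)$ linear programs with $O(SA)$ variables and constraints.

### 4.1. The Price of Exact Optimality

Recall that $N=S(A-1)+1$.

**Lemma 2.** *For every $x\in\mathcal X$ there is $w^{\rm cov}(x)\in W(x)$ such that $w^{\rm cov}(x)\ge w/N$ coordinatewise for all $w\in W(x)$.*

To compute such a point, maximize each coordinate over $W(x)$ and then solve one feasibility program. The *covering design* uses the allocation $w^{\rm cov}(x)$.

**Theorem 4.** *Fix $S\ge1$, $A\ge2$ and $\gamma\in[0,1)$.*

*(a) For every MDP $M$ with a unique optimal policy, the rounded algorithm with the covering design satisfies*
$$
E(M)\ge\frac{R^*(M)}{2N}.
$$

*(b) Suppose that an algorithm satisfies $E(M)\ge cR^*(M)$ for every MDP with positive transition probabilities, rewards independent of next states, and a unique optimal policy. Then $c\le1/N$.*

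*(c) Let $S\ge2$. Suppose that the guarantee in (b) is required only when all rewards are Bernoulli with mean $1/4$ or $3/4$ and all nonzero gaps equal $1/2$. Then $c\le1/((S-1)(A-1))$.*

Thus no learner attains the oracle rate on all ergodic MDPs, and the best possible loss factor has order $SA$. Slow mixing and long horizons can make $R^*$ very small, but they never push the loss factor above $2N$. In part (c), all rewards have the same variance and all gaps are equal, and the loss comes from navigation.

**Remark 2.** On $\mathcal X^\circ$, the factor $2N$ also holds against adaptive competitors tuned to $M$, provided that their exponents are positive throughout $\mathcal X^\circ$. Here we run the repeated covering design with the fixed reward set $\mathcal Y$ and $K=\log T$. The proof is in Section EC.5.

### 4.2. A Gap-Dependent Exponent

The covering design ignores the rewards when it allocates. We now add a component that favors pairs with small gaps.

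For $x\in\mathcal X$, list the pairs as $z_1,\dots,z_{SA}$ by nondecreasing $\Delta_z(x)$, with the $S$ pairs of $j(x)$ first. Let $w^k$ attain
$$
\varphi_k=\max_{w\in W(x)}\min_{i\le k}w_{z_i},
$$
and put $\varphi_{SA+1}=0$ and $c_k=1-\varphi_{k+1}/\varphi_k$. The *gap design* uses
$$
w(x)=\frac12w^{\rm cov}(x)+\frac12\,\frac{\sum_k c_kw^k}{\sum_k c_k}.
$$

For a communicating MDP $M$, let $D$ be its diameter: the largest, over pairs of states, of the minimal expected time to travel from one to the other. Set $D=1$ if $S=1$. Let $\Delta_{\min}$ be the smallest nonzero gap, let $\tilde\Delta_z=\max\{\Delta_z(M),\Delta_{\min}\}$, and define
$$
C(M)=\min_{\omega\in W(M)}\max_z\frac1{\omega_z\tilde\Delta_z^2}.
$$
Up to a factor of two, this is the convex surrogate of Hu, Hu and Zhou (2026) with its variance and horizon coefficients replaced by one. It satisfies $C(M)\le2D\sum_z\tilde\Delta_z^{-2}$.

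**Theorem 5.** *For every communicating MDP $M$ with a unique optimal policy, the rounded algorithm with the gap design satisfies*
$$
E(M)\ge\min\left\{\frac{(1-\gamma)^3}{2048\,C(M)\log(22SAD)},\ \frac1{16DN}\right\}.
$$

The algorithm knows neither $D$ nor the gaps. The first term accounts for misleading estimates, and the second for runs on which some state becomes hard to reach. For $S=1$ and $\gamma=0$, the bound has the order $1/(\log A\sum_z\tilde\Delta_z^{-2})$ familiar from best-arm identification.

## 5. Conclusions

At the level of error exponents, a learner confined to one trajectory can do exactly as well as one who is shown the dynamics of each short stage in advance. This characterizes the attainable exponents, reduces them to a one-stage problem within a sharp factor of two, and places the loss against the oracle between $N$ and $2N$.

We have not determined the exact constant in that interval. The term $K(nT^2)^{1/3}$ in Theorem 2 may also be improvable, and we have not tested the algorithm at moderate budgets. Extending the tractable designs to function approximation is a further open problem.

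# Electronic Companion: Proofs of Statements

We write $\operatorname{sp}(h)=\max h-\min h$, and $\mathrm{kl}$ for binary relative entropy. We repeatedly use the variational inequality
$$
\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu f-\log\mathbb E_\nu e^f.\tag{EC.1}
$$

## EC.1. Proof of Theorem 1

Consider budgets $T$ divisible by $B$, and cut the trajectory into $B$ stages of length $\ell=T/B$. Let $C_b(z,o)$ count the steps of stage $b$ with pair $z$ and outcome $o$. The vector $C_b$ takes at most $(T+1)^n$ values. Given $x_1,\dots,x_B$, let $\mathbb Q^T$ be the law of the experiment when the outcomes of stage $b$ are drawn from $x_b$.

We build the design recursively. Let $\mathbb T_0$ be the set of positive multiples of $B$, and let $F_0^T$ be the sure event. For $T\in\mathbb T_{b-1}$, let $c_b^T$ be a most probable value of $C_b$ given $F_{b-1}^T$, and put $F_b^T=F_{b-1}^T\cap\{C_b=c_b^T\}$. Then
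$$
\mathbb Q^T(F_b^T)\ge(T+1)^{-nb}.\tag{EC.2}
$$
Choose an infinite set $\mathbb T_b\subseteq\mathbb T_{b-1}$ along which $c_b^T/\ell$ converges to some $m_b$, and set $w_{b,z}=\sum_om_b(z,o)$. The law of the first $b$ stages depends only on $x_1,\dots,x_b$. We can therefore make all these choices as functions of $x_1,\dots,x_b$.

We check that $w_b\in W(x_b)$. Under $\mathbb Q^T$, the quantity
$$
C_b(z,o)-x_{b,z}(o)\sum_{o'}C_b(z,o')
$$
is a sum of $\ell$ martingale differences bounded by one. By Azuma's inequality, its absolute value exceeds $\delta\ell$ with probability at most $2e^{-\delta^2\ell/2}$. It is constant on $F_b^T$, so (EC.2) forces $m_b(z,o)=w_{b,z}x_{b,z}(o)$. Within a stage, the numbers of arrivals at and departures from any state differ by at most one. Hence $w_b\in W(x_b)$.

There are $A^S$ possible outputs. So we can choose $j=j(x_1,\dots,x_B)$ such that, for infinitely many $T\in\mathbb T_B$,
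$$
\mathbb Q^T(F_B^T\cap\{\hat\pi_T=j\})\ge A^{-S}(T+1)^{-nB}.
$$
This completes the design.

Now let $M\in\mathcal X^\circ$ have $\pi_M^*\ne j$. On $F_B^T$, the likelihood ratio of $\mathbb P_M$ to $\mathbb Q^T$ is determined by the counts. For the same budgets,
$$
\mathbb P_M(\hat\pi_T\ne\pi_M^*)\ge A^{-S}(T+1)^{-nB}\exp\Big\{-\sum_{b,z,o}c_b^T(z,o)\log\frac{x_{b,z}(o)}{M_z(o)}\Big\}.
$$
Thus $E(M)\le B^{-1}\sum_bI_M(w_b,x_b)$. Taking the infimum over sequences with $j\ne\pi_M^*$ proves the theorem. ∎

## EC.2. Proof of Theorem 2

Inner products below are over $\mathcal Z\times\mathcal O$. Steps 1–3 hold on every sample path.

**Step 1: The planning residual.** Fix $\theta\in[0,K]^n$ and write $\mathcal T=\mathcal T_\theta$. For any $h$, all values $q_{\theta,h}(z)$ lie in $[c,c+K]$, where $c=-\log\sum_oe^{-h(o^+)}$. Hence $\operatorname{sp}(\mathcal Th)\le K$. The operator $\mathcal T$ is monotone and commutes with adding constants, so it is nonexpansive in the span seminorm.

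Put $\beta=1-1/L$, $h^{(0)}=0$ and $h^{(k+1)}=\beta\mathcal Th^{(k)}$. Then $\operatorname{sp}(h^{(k)})\le K$ and $\operatorname{sp}(h^{(k+1)}-h^{(k)})\le\beta^kK$. Moreover,
$$
\mathcal Th^{(k)}-h^{(k)}=(1-\beta)\mathcal Th^{(k)}+(h^{(k+1)}-h^{(k)}).
$$
For $k=\lceil L\log L\rceil$ we have $\beta^k\le1/L$. Writing $d_b=\mathcal T_{\theta_b}h_b-h_b$, we obtain
$$
\operatorname{sp}(h_b)\le K,\qquad\operatorname{sp}(d_b)\le2K/L.
$$

**Step 2: Planned and observed transitions.** By (2),
$$
\theta_b(z,o)+\log x_{b,z}(o)=q_b(z)-h_b(o^+).
$$
Since $w_b$ is stationary under $x_b$,
$$
\langle m_b,\theta_b+\log x_b\rangle=\sum_{s,a}w_{b,sa}\big(q_b(s,a)-h_b(s)\big)\le\max_s d_b(s).
$$
Let $s_1,\dots,s_{L+1}$ be the states visited in block $b$. The actions are greedy for $q_b$, so
$$
L\langle\hat m_b,\theta_b+\log x_b\rangle=\sum_{t=1}^Ld_b(s_t)+h_b(s_1)-h_b(s_{L+1})\ge L\min_sd_b(s)-K.
$$
With $g_b=m_b-\hat m_b$, Step 1 now gives
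$$
\langle g_b,\theta_b+\log x_b\rangle\le3K/L.\tag{EC.3}
$$

**Step 3: Comparison with the true model.** Let $\theta^*(z,o)=-\log M_z(o)$, which lies in $[0,K]$. As a difference of probability vectors, $g_b$ satisfies $\|g_b\|_2^2\le2$. Clipping is a Euclidean projection, so
$$
\|\theta_{b+1}-\theta^*\|_2^2\le\|\theta_b-\theta^*\|_2^2-2\alpha\langle g_b,\theta^*-\theta_b\rangle+2\alpha^2.
$$
Summing over $b$ and using $\|\theta_1-\theta^*\|_2^2\le nK^2/4$ gives
$$
\sum_b\langle g_b,\theta^*-\theta_b\rangle\le\frac{nK^2}{8\alpha}+\alpha B=K\sqrt{nB/2}.\tag{EC.4}
$$
Let $(z_t,o_t)$ be the pair and outcome at step $t$, and let $b(t)$ be its block. Define
$$
\Lambda=\prod_{t=1}^{LB}\frac{x_{b(t),z_t}(o_t)}{M_{z_t}(o_t)}.
$$
We have $\langle m_b,\theta^*+\log x_b\rangle=I_M(w_b,x_b)$ and $L\sum_b\langle\hat m_b,\theta^*+\log x_b\rangle=\log\Lambda$. Sum (EC.3) over $b$, add (EC.4), and multiply by $L$. This yields
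$$
L\sum_{b=1}^BI_M(w_b,x_b)\le\log\Lambda+3KB+KL\sqrt{nB/2}\le\log\Lambda+4K(nT^2)^{1/3}.\tag{EC.5}
$$
The last inequality uses $LB\le T$ and $(T/n)^{1/3}\le L\le2(T/n)^{1/3}$.

**Step 4: The error probability.** Both $z_t$ and $x_{b(t)}$ are determined before $o_t$ is drawn. Hence $\mathbb E_M\Lambda=1$. If the output is wrong, the left side of (EC.5) is at least $LB\,\Gamma_\sigma(M)\ge(T-L)\Gamma_\sigma(M)$. Markov's inequality for $\Lambda$ completes the proof. ∎

## EC.3. Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* If the output differs from $\pi_M^*$, then $\pi_M^*$ received at most $B/2$ votes. At least $B/2$ stages therefore have $j(x_b)\ne\pi_M^*$, and each contributes at least $\Gamma_\sigma(M)$. The other contributions are nonnegative. ∎

*Proof of Theorem 3(a) and (b).* Necessity in (a) is Theorem 1. For sufficiency, apply Theorem 2 with $K=\log T$ and a design for the value of $B$ that corresponds to $T$. Applying this equivalence to $c\Phi$ gives $\rho=\inf_B\rho_B$. To attain $\rho\Phi$, choose $B$-stage designs with rate at least $(1-1/B)\rho\Phi$, and note that $B\to\infty$ as $T\to\infty$.

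Lemma 1 gives $\rho_B\ge\rho_1/2$ for all $B$, which proves (b). ∎

*Proof of Theorem 3(c).* Fix $\lambda>2$. For $i=1,2$, define a model $\bar M^i$ on states $\{0,1,2\}$ as follows.

- At state $0$, both actions move to state $1$ or $2$ with equal probability. Their rewards are independent of the move and are Bernoulli with means $1/2$ and $1/4$.
- At state $k\in\{1,2\}$, the action *leave* moves to $0$ and pays a Bernoulli$(1/2)$ reward.
- At state $k\in\{1,2\}$, the action *hold* stays at $k$. It pays a Bernoulli$(1-e^{-\lambda})$ reward if $k=i$, and zero otherwise.

The unique optimal policy of $\bar M^i$ holds at $i$, leaves $3-i$, and takes the better action at $0$. Obtain $M^i$ by mixing each outcome law with the uniform law, with weight $\varepsilon$ on the latter. For small $\varepsilon$, the models $M^1,M^2$ lie in $\mathcal X^\circ$ and have different optimal policies. Let $\Phi$ be the indicator of $\{M^1,M^2\}$.

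*One stage.* We claim that, for small $\varepsilon$, every $x\in\mathcal X$ satisfies $\max_i\bar I_{M^i}(x)\ge\lambda-1$. Otherwise there are $\varepsilon_k\to0$ and counterexamples $x^k$ converging to a model $x$, which may have zero entries.

Choose $i\in\{1,2\}$ that $x$ can reach from state $0$ in one step, or $i=1$ if there is none. Let $\pi$ hold at $i$ with probability $1-\tau$ and act uniformly elsewhere. Along a subsequence, the stationary allocations of $\pi$ under $x^k$ converge to a stationary allocation $\eta$ of $\pi$ under $x$. Lower semicontinuity of relative entropy gives
$$
\sum_z\eta_z\mathrm{KL}(x_z\|\bar M_z^l)\le\lambda-1,\qquad l=1,2.\tag{EC.6}
$$
So at each state with positive mass, both outcome laws of $x$ are absolutely continuous with respect to those of both models. At such states, *hold* stays and pays zero, *leave* moves to $0$, and state $0$ moves into $\{1,2\}$.

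It follows that state $0$ has positive mass. It moves to $i$ with some probability $c>0$ that does not depend on $\tau$. By flow balance, state $0$ has mass at most $\tau/c$ and state $3-i$ has mass at most $2\tau/c$. Thus $\eta_{(i,\mathrm{hold})}\to1$ as $\tau\to0$. The divergence from $\bar M^i$ at this pair equals $\lambda$, which contradicts (EC.6).

For each $x$, choose $i$ and $w$ with $I_{M^i}(w,x)\ge\lambda-1$, and return the optimal policy of $M^{3-i}$. This design shows that $\rho_1(\Phi)\ge\lambda-1$.

*Two stages.* For $i=1,2$, obtain $x_i$ from $M^{3-i}$ by multiplying the probability of every outcome with next state $3-i$ by $\zeta$ and renormalizing. Let $\zeta\to0$ with $\varepsilon$ fixed. The divergences stay bounded, and the mass of state $3-i$ tends to zero uniformly over $W(x_i)$.

Then let $\varepsilon\to0$. At state $0$, the divergences of $x_i$ from both models tend to $\log2$. At state $i$ they tend to zero, except that the divergence from $M^i$ at $(i,\mathrm{hold})$ tends to $\lambda$. Therefore
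$$
\bar I_{M^i}(x_i)\le\lambda+o(1),\qquad\bar I_{M^{3-i}}(x_i)\le\log2+o(1).
$$
For suitable $\varepsilon$ and $\zeta$, the sequence $(x_1,x_2)$ thus has average cost at most $(\lambda+1)/2$ under both models, whatever the design. The answer is wrong for at least one of them. Hence $\rho(\Phi)\le\rho_2(\Phi)\le(\lambda+1)/2$. Let $\lambda\to\infty$. ∎

## EC.4. Proof of Lemma 2

Fix an action $a_0$. Suppose that two points in the affine hull of $W(x)$ agree on all coordinates $(s,a)$ with $a\ne a_0$. Their difference sums to zero and is invariant under the positive transition matrix of $a_0$, so it vanishes. Hence $W(x)$ has dimension at most $S(A-1)=N-1$.

Let $\mu_z=\max_{w\in W(x)}w_z$, and consider the convex sets $\{w\in W(x):w_z\ge\mu_z/N\}$. Any $N$ of them contain the average of the corresponding $N$ maximizers. By Helly's theorem, all of them have a common point. ∎

## EC.5. Proof of Theorem 4

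We need three auxiliary lemmas. Convergence of models means weak convergence of each outcome law.

**Lemma EC.1.** *Let $M$ have a unique optimal policy. If $M_k\to M$, then $M_k$ eventually has the same unique optimal policy, and $\liminf_kR^*(M_k)\ge R^*(M)$. If all transition probabilities of $M$ are positive, then $R^*(M)>0$.*

*Proof.* The function $Q^*$ is continuous in the kernel and the mean rewards. So the set of $(P,y)$ under which $\pi_M^*$ is uniquely optimal is open, which gives the first claim.

For fixed $\pi$, the feasible set in (1) is then compact and is eventually the same for $M_k$ and $M$. Each term $\eta_zJ_{M,z}(P_z,y_z)$ is a supremum of functions jointly continuous in $(M,P,y,\eta)$, so it is lower semicontinuous. The infimum is therefore attained, and $\liminf_kR(M_k,\pi)\ge R(M,\pi)$. Take the supremum over $\pi$.

For the last claim, let $\pi$ be uniform. A triple of zero cost agrees with the kernel and means of $M$ on the support of $\eta$. Positivity of the transitions forces that support to be all of $\mathcal Z$, so the triple is infeasible. ∎

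For a general $M$, let $M_T$ be obtained by rounding the rewards as in Section 4 and then mixing each outcome law with the uniform law on $\mathcal O$, with weight $1/T$ on the latter. Then $M_T\to M$.

**Lemma EC.2.** *If the rounded algorithm repeats the one-stage design $\sigma_T$ at budget $T$, then $E(M)\ge\frac12\liminf_T\Gamma_{\sigma_T}(M_T)$.*

*Proof.* The probability of any sequence of at most $T$ rounded outcomes under $M_T$ is at least $(1-1/T)^T\ge1/4$ times its probability under $M$. For large $T$ the two optimal policies agree. So the PFS under $M$ is at most four times the PFS under $M_T$.

All entries of $M_T$ are at least $1/(T|\mathcal O|)=e^{-K}$. Apply Theorem 2 and Lemma 1, noting that $n$ and $K$ are $O(\log T)$. ∎

The next lemma is the usual change of measure (Kaufmann, Cappé and Garivier 2016).

**Lemma EC.3.** *If an algorithm has $E(M^0)>0$, then there is $\eta\in W(M^0)$ such that*
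$$
E(M)\le\sum_z\eta_z\mathrm{KL}(M_z^0\|M_z)
$$
*whenever $\pi_M^*\ne\pi_{M^0}^*$ and these divergences are finite.*

*Proof.* Let $T_z$ count the visits to $z$, and let $F=\{\hat\pi_T=\pi_{M^0}^*\}$. The chain rule and data processing give
$$
\sum_z\mathbb E_{M^0}[T_z]\,\mathrm{KL}(M_z^0\|M_z)\ge\mathbb P_{M^0}(F)\log\frac1{\mathbb P_M(F)}-\log2.
$$
Here $\mathbb P_{M^0}(F)\to1$, and $F$ is an error under $M$. Take $\eta$ to be a subsequential limit of $(\mathbb E_{M^0}[T_z]/T)_z$. It lies in $W(M^0)$ because arrivals and departures differ by at most one. ∎

*Proof of Theorem 4(a).* Let $\sigma$ be the covering design, and first let $M\in\mathcal X^\circ$. Fix $\pi$ and $x\in\mathcal X$ with $j(x)\ne\pi_M^*$. Let $P$ and $y$ be the kernel and mean rewards of $x$, and let $\eta$ be the stationary allocation of $\pi$ under $x$. Then $(P,y,\eta)$ is feasible in (1). Lemma 2 and (EC.1) give
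$$
I_M(w^{\rm cov}(x),x)\ge\frac1NI_M(\eta,x)\ge\frac1N\sum_z\eta_zJ_{M,z}(P_z,y_z)\ge\frac{R(M,\pi)}N.
$$
Hence $\Gamma_\sigma(M)\ge R^*(M)/N$. For a general $M$, apply this bound to $M_T$ and use Lemmas EC.1 and EC.2. ∎

*Proof of Remark 2.* Let a competitor have an exponent $E'$ that is positive on $\mathcal X^\circ$. Theorem 1 gives a one-stage design with rate at least $E'$. This design must select $\pi_x^*$ at each $x\in\mathcal X^\circ$, since otherwise its rate at $x$ would be zero. So $E'(M)\le\bar I_M(x)$ for all $x\in\mathcal X^\circ$ with $\pi_x^*\ne\pi_M^*$.

Any $x\in\mathcal X$ with an optimal policy $j(x)\ne\pi_M^*$ is a limit of such models: slightly lower the mean rewards at all pairs outside $j(x)$. The function $\bar I_M$ is continuous on $\mathcal X$, because the stationary allocation is jointly continuous in the model and the behavior policy. Thus $E'(M)\le\bar I_M(x)\le NI_M(w^{\rm cov}(x),x)$ for every such $x$. Lemma 1 and Theorem 2 finish the proof. ∎

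In the next two constructions, rewards are independent of next states. An additional superscript $\varepsilon$ means that every transition law is mixed with the uniform law, with weight $\varepsilon$ on the latter. We may assume $c>0$.

*Proof of Theorem 4(b).* Number the states $0,\dots,S-1$ and the actions $0,\dots,A-1$, and fix $0<\delta<1/(4SA)$. In $M^0$, action $0$ moves from $s$ to $s+1$ modulo $S$, and every other action stays at $s$. Action $a$ pays exactly $1/2-a\delta$. The unique optimal policy always plays $0$.

Let $\mathcal U$ consist of the $S(A-1)$ staying pairs and the pair $z_0=(0,0)$, so that $|\mathcal U|=N$. For $z\in\mathcal U$, the model $M^z$ differs from $M^0$ only in the reward at $z$. With probability $1/2$, this reward is replaced by $1$ if $z$ is a staying pair, and by $0$ if $z=z_0$. The divergence of $M^0$ from $M^z$ is $\log2$ at $z$ and zero elsewhere.

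Consider what happens when only the mean reward $y$ at $z$ is changed.

- Let $z$ be a staying pair and $y>1/2$. The policy that uses $z$ at its state and plays $0$ elsewhere has values in $[H/2,yH]$, with value $yH$ at that state. Every one-step deviation is strictly worse, so the policy is uniquely optimal.
- Let $z=z_0$ and $y<1/2-S\delta$. The policy that plays $1$ at state $0$ and plays $0$ elsewhere has $V(0)=H(1/2-\delta)$, and $V(0)<V(s)\le V(0)+(S-1)\delta$ for $s\ne0$. Again every one-step deviation is strictly worse.

In each case the true mean under $M^z$ satisfies the stated inequality. To violate it, the frequency of the replacement reward must be at most $2SA\delta$. The Cramér transform at such a mean is at least $k_\delta=\mathrm{kl}(2SA\delta,1/2)$.

Now let $\pi$ have full support. A triple of finite cost in (1) has the true deterministic transitions on the support of $\eta$. That support is therefore all of $\mathcal Z$, and $\eta$ is the true stationary allocation $\eta^\pi$. All deterministic rewards are also unchanged. Hence $R(M^z,\pi)\ge\eta_z^\pi k_\delta$. By choosing $\pi$, we can make $\eta_z^\pi$ arbitrarily close to $1$ for a staying pair, and to $1/S$ for $z_0$. So $R^*(M^z)\ge k_\delta$ for staying pairs, and $R^*(M^{z_0})\ge k_\delta/S$.

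By Lemma EC.1, $E(M^{0,\varepsilon})>0$. Lemma EC.3 then gives $\eta^\varepsilon\in W(M^{0,\varepsilon})$ with $cR^*(M^{z,\varepsilon})\le\eta_z^\varepsilon\log2$ for all $z\in\mathcal U$. Let $\eta\in W(M^0)$ be a limit point as $\varepsilon\to0$. By Lemma EC.1,
$$
ck_\delta\le\eta_z\log2\quad(z\text{ staying}),\qquad ck_\delta\le S\eta_{z_0}\log2.
$$
All $S$ moving pairs have equal mass under $\eta$, so $\sum_{z\text{ staying}}\eta_z+S\eta_{z_0}=1$. Summing the inequalities gives $cNk_\delta\le\log2$. Finally, $k_\delta\to\log2$ as $\delta\to0$. ∎

*Proof of Theorem 4(c).* Use the transitions above on a ring of $S-1$ states, and add a state $v$. Fix a small $p>0$. At $v$, every action moves to ring state $0$ with probability $\sqrt p$ and otherwise stays. At every state, action $0$ pays Bernoulli$(3/4)$ and the other actions pay Bernoulli$(1/4)$.

For each of the $(S-1)(A-1)$ staying pairs $z$ on the ring, define $M^z$ by letting $z$ lead to $v$ with probability $p$. In $M^0$, no ring pair leads to $v$, and the rewards of actions $0$ and $1$ at $v$ are exchanged. In all these models and their perturbations, $V^*\equiv3H/4$ and every nonzero gap is $1/2$.

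We claim that
$$
R^*(M^z)\ge(1-o(1))\,p\qquad\text{as }p\to0.\tag{EC.7}
$$
Fix $\delta>0$. Choose a full-support policy $\pi$, uniform at $v$, whose stationary allocation $\eta^\pi$ on the ring alone has $\eta_z^\pi\ge1-\delta$. Let $p\to0$, and consider any feasible triples $(P,y,\eta)$ for $R(M^z,\pi)$ with cost at most $p$.

Let $\mu$ be the mass of $v$. Let $f$ be the stationary flow from the ring into $v$, which equals the flow back. Define $\psi(a,b)=a\log(a/b)-a+b$. Then $\psi(a,b)\ge(\sqrt a-\sqrt b)^2$, and $\mathrm{kl}(a,b)\ge\psi(a,b)$ for probabilities $a,b$. By homogeneity and the log-sum inequality, the cost is at least
$$
\psi(f,\eta_zp)+\psi(f,\mu\sqrt p).\tag{EC.8}
$$
It follows that $f\le4p$ and $\mu\sqrt p\le9p$. So $f$ and $\mu$ tend to zero. Finite cost leaves the other ring transitions unchanged on the support of $\eta$, and therefore $\eta\to\eta^\pi$.

Let $\delta_0=(1-\gamma)/8$. If all mean rewards are within distance less than $\delta_0$ of the truth, then the policy that always plays $0$ has a value function of span below $1/4$ and is uniquely optimal, whatever the kernel. Feasibility thus requires a reward deviation of at least $\delta_0$ at some pair $z'$. By Pinsker's inequality, this costs at least $2\delta_0^2\eta_{z'}$.

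The ring pairs have masses bounded away from zero, so for small $p$ the pair $z'$ is at $v$. Its mass is $\mu/A$, and hence $\mu=O(p)$. The second term of (EC.8) is at least $f(\log(f/(\mu\sqrt p))-1)$ and at most $p$, which now forces $f=o(p)$. The first term is then at least $(1-\delta-o(1))p$. Since $\delta$ is arbitrary, (EC.7) follows.

Apply Lemmas EC.1 and EC.3 to $M^{0,\varepsilon}$ as in part (b), and let $\varepsilon\to0$ with $p$ fixed. The limiting allocation $\eta\in W(M^0)$ has no mass at $v$, and the reward divergences at $v$ are bounded. By convexity, the divergence at $z$ is at most $-\log(1-p)$. Hence
$$
cR^*(M^z)\le-\eta_z\log(1-p).
$$
Sum over $z$, use (EC.7), and let $p\to0$. ∎

## EC.6. Proof of Theorem 5

The first lemma shows that a working model cannot obstruct navigation cheaply.

**Lemma EC.4.** *Let $M,x\in\mathcal X$, and let $D$ be the diameter of $M$. If $\bar I_M(x)\le1/(4D)$, then for every $\omega\in W(M)$ there is $w\in W(x)$ with $w\ge\omega/4$ coordinatewise.*

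*Proof.* For a function $u$ on states, write $M_zu=\mathbb E_{M_z}u(o^+)$. Fix $c\in\mathbb R_+^{\mathcal Z}$ with $g=\max_{\omega\in W(M)}\langle\omega,c\rangle>0$. Since $M$ has positive transitions, the average-reward optimality equation
$$
g+u(s)=\max_a\{c_{sa}+M_{sa}u\}
$$
has a solution (Puterman 1994, Chapter 8).

We bound its span as in Jaksch, Ortner and Auer (2010). Because $c\ge0$, the process $u(s_t)-gt$ is a supermartingale under every policy. Travelling to a maximizer of $u$ as quickly as possible shows that $\operatorname{sp}(u)\le gD$.

Put $f=\max u-u+gD$, so that $gD\le f\le2gD$. For a maximizing pair $z=(s,a)$ in the optimality equation, $M_zf=f(s)+c_z-g$. Let $\eta\in W(x)$ be the stationary allocation under $x$ of a policy that uses only such pairs. Apply (EC.1) to $\log f(o^+)$, and use stationarity and $\log(1+t)\le t$:
$$
\frac1{4D}\ge I_M(\eta,x)\ge\sum_{z=(s,a)}\eta_z\log\frac{f(s)}{M_zf}\ge\sum_{z=(s,a)}\eta_z\frac{g-c_z}{f(s)}\ge\frac1{2D}-\frac{\langle\eta,c\rangle}{gD}.
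$$
Thus $\langle\eta,c\rangle\ge g/4$.

For any $\omega\in W(M)$, we have shown that $\max_{w\in W(x)}\langle w-\omega/4,c\rangle\ge0$ for every probability vector $c$. The minimax theorem gives one $w$ that works for all $c$. ∎

**Lemma EC.5.** *Let $M,x\in\mathcal X$. Suppose that $\mathcal K\subseteq\mathcal Z$ contains the pairs of an optimal policy of $M$ and of an optimal policy of $x$. Let $\kappa=\max_{z\in\mathcal K}\mathrm{KL}(x_z\|M_z)$ and $\xi=\sqrt{8H^3\kappa}$. Then $|\Delta_z(x)-\Delta_z(M)|\le2\xi$ for all $z\in\mathcal K$.*

*Proof.* Start with a pair $z\in\mathcal K$ and then follow a deterministic policy $\pi$ whose pairs lie in $\mathcal K$. Stop after an independent number $\tau\ge1$ of steps, where $\mathbb P(\tau>t)=\gamma^t$. In either model, the total reward $Y$ has mean $Q^\pi(z)$ and second moment at most $\mathbb E\tau^2\le2H^2$.

Let $p$ and $p'$ be the laws of the stopped trajectory under $x$ and $M$. The chain rule gives $\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')\le H\kappa$. By the Cauchy–Schwarz inequality,
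$$
|Q_x^\pi(z)-Q_M^\pi(z)|^2\le H\kappa\sum Y^2(\sqrt p+\sqrt{p'})^2\le8H^3\kappa.
$$
In each model, one of these policies is optimal. Maximizing over them shows that $Q_x^*$ and $Q_M^*$ differ by at most $\xi$ on $\mathcal K$. The same then holds for $V_x^*$ and $V_M^*$ at every state. ∎

*Proof of Theorem 5.* In any communicating MDP, a policy that plays $a$ at $s$ and otherwise heads for $s$ as quickly as possible has mean return time at most $1+D\le2D$. So each pair has mass at least $1/(2D)$ under some stationary allocation. Averaging these allocations gives one with all coordinates at least $1/(2SAD)$. Weighting them in proportion to $\tilde\Delta_z^{-2}$ gives the bound on $C(M)$ stated in Section 4.2.

First let $M\in\mathcal X^\circ$, and fix $x\in\mathcal X$ with $j(x)\ne\pi_M^*$. If $\bar I_M(x)>1/(4D)$, then Lemma 2 gives
$$
I_M(w(x),x)\ge\frac{\bar I_M(x)}{2N}\ge\frac1{8DN}.\tag{EC.9}
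$$

Suppose instead that $\bar I_M(x)\le1/(4D)$. Lemma EC.4 gives $\varphi_{SA}\ge1/(8SAD)$, so
$$
\sum_kc_k\le1+\sum_{k<SA}\log\frac{\varphi_k}{\varphi_{k+1}}\le1+\log(8SAD)\le\log(22SAD).
$$
Also $\sum_kc_kw_{z_i}^k\ge\sum_{k\ge i}(\varphi_k-\varphi_{k+1})=\varphi_i$. Hence
$$
w_{z_i}(x)\ge\frac{\varphi_i}{2\log(22SAD)}.\tag{EC.10}
$$

Let $k$ be the largest index for which $z_k$ belongs to $\pi_M^*$. Since $j(x)\ne\pi_M^*$, we have $k>S$. The set $\mathcal K=\{z_1,\dots,z_k\}$ contains the pairs of both policies, so Lemma EC.5 applies. As $\Delta_{z_k}(M)=0$, every $z\in\mathcal K$ satisfies
$$
\Delta_z(M)\le\Delta_z(x)+2\xi\le\Delta_{z_k}(x)+2\xi\le4\xi.
$$
Some pair in $\mathcal K$ is suboptimal for $M$. So $\Delta_{\min}\le4\xi$ as well, and $\tilde\Delta_z^2\le128H^3\kappa$ on $\mathcal K$.

A minimizer $\omega$ in the definition of $C(M)$ therefore has $\omega_z\ge1/(128C(M)H^3\kappa)$ on $\mathcal K$. By Lemma EC.4, $\varphi_k\ge1/(512C(M)H^3\kappa)$. The divergence $\kappa$ is attained at some $z_i$ with $i\le k$, and $\varphi_i\ge\varphi_k$. Now (EC.10) gives
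$$
I_M(w(x),x)\ge\frac1{1024\,C(M)H^3\log(22SAD)}.\tag{EC.11}
$$
The rate of the gap design at $M$ is thus at least the minimum of the bounds in (EC.9) and (EC.11).

For a general communicating $M$, apply this result to $M_T$. The expected hitting times of a fixed stationary policy that reaches its target from every state are continuous in the kernel. Hence $\limsup_TD(M_T)\le D(M)$.

A minimizer for $C(M)$ has positive coordinates. It therefore induces a full-support policy whose chain under $M$ is irreducible. The stationary allocation of this policy is continuous in the model, and so are the gaps. Hence $\limsup_TC(M_T)\le C(M)$. Lemma EC.2 supplies the remaining factor $1/2$. ∎
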